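\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dR}{d_{\mathscr{R}}}
\newcommand{\alg}{\textsc{Newel}}

\title{First-Order Regret in Linear MDPs with Changing Starts and Goals:\\ A Fourth-Root Law}
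\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order regret bounds scale as $\sqrt W$, where $W$ is the total value an optimal agent collects over $K$ episodes. We ask whether such bounds hold in a linear MDP when each episode comes with its own initial state and its own known reward function. In general they do not. If the episodes use at most $M$ initial states, the minimax regret is
\[
\min\big\{W,\ \sqrt{MW},\ (WK)^{1/4}\big\}
\]
up to a factor polynomial in the dimension $d$, the horizon $H$ and $\log K$. The lower bound holds for $d=6$, $H=2$ and independent start--goal pairs. The rate $(WK)^{1/4}$ is attained in polynomial time, for arbitrary rewards and without knowledge of $W$, by a regression estimator that keeps a separate design matrix for each next state. For a common initial state, we obtain first-order regret without the monotonicity assumption on the rewards made in earlier work.
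\end{abstract}

\section{Introduction}

An agent that can earn little should lose little while it learns. \emph{First-order} regret bounds make this precise: they replace the number of episodes in the usual $\sqrt K$ guarantee by the total optimal value $W$. The improvement is largest when rewards are hard to reach, so that $W\ll K$.

\citet{wag22a} proved the first such bound for large state spaces. In their model the transitions are linear in a known $d$-dimensional feature map, and the reward is known but need not be linear. Their appendix lets the reward change between episodes and still obtains regret of order $\sqrt W$, provided that the initial state is fixed and the reward is pointwise non-increasing over time.

\paragraph{First-Order Regret Beyond a Single Task.}
Both conditions look like conveniences. A fixed initial state is usually without loss of generality, and monotonicity serves to keep old variance estimates valid for new value functions. Yet neither holds for an agent that is sent from a new origin to a new destination in each episode. The dynamics are shared and each task is announced in advance, so worst-case regret still grows as $\sqrt K$. We ask whether the first-order improvement survives as well.

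\paragraph{Contributions and Techniques.}
We determine the minimax rate.

\begin{thm}[Informal]\label{thm:informal}
Let $d\ge6$, $H\ge2$ and $0<W\le K$. Over linear MDPs and task sequences fixed in advance, with at most $M$ initial states and total optimal value at most $W$, the minimax expected regret is
\[
\min\big\{W,\ \sqrt{MW},\ (WK)^{1/4}\big\}
\]
up to a factor $\mathrm{poly}(d,H,\log K)$.
\end{thm}

The case $M=1$ shows that monotonicity is unnecessary. The fixed initial state, however, is essential. In terms of the average optimal value $\bar V=W/K$, letting the start move changes the rate from $\bar V^{1/2}\sqrt K$ to $\bar V^{1/4}\sqrt K$. At $W=K^{1/3}$, every learner can be made to lose a constant fraction of the available value. This happens only in large state spaces, since in a tabular MDP $M$ is at most the number of states.

The main work is the upper bound $(WK)^{1/4}$. Variance-weighted regression gives each sample one weight, according to how noisy it is. When tasks change, a sample can be precise about one part of the next-state space and noisy about another. We therefore let both the weight and the design matrix depend on the \emph{observed next state}. Weighting by the outcome would normally bias a regression. Here it adds no bias beyond that of regularization, because the transition law is linear separately at each next state. The resulting confidence widths sum to $(WK)^{1/4}$. The estimator needs independent samples, which we obtain by assigning episodes at random to the levels of an elimination scheme.

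\section{Related Work}

\paragraph{First-Order Regret in RL.}
Value-dependent bounds for tabular MDPs go back to \citet{zan19}. For linear MDPs \citep{jin20}, the leading term $\sqrt{d^3H^3W}$ of \citet{wag22a} was improved to $d\sqrt{H^2W}$ by \citet{hua23}; see also \citet{li23}. The sharpest bound we know is $\Ot(d\sqrt{H^2W}+d^5H^4)$, due to \citet{zha26}. It allows arbitrary initial states, with one fixed linear reward. \citet{wag22b} apply first-order bounds to reward-free exploration, and \citet{fos21} and \citet{wan23} prove small-loss bounds with general function classes. To our knowledge, the only first-order bound for changing rewards in linear MDPs is the monotone one in \citet[Appendix~B]{wag22a}.

\paragraph{RL with Changing Tasks.}
\citet{wu21} study tabular MDPs in which the reward is announced before each episode. \citet{ama22} study linear MDPs with adaptively chosen initial states and parametric rewards. Both obtain regret of order $\sqrt K$, with no gain when values are small. Our bound gains the optimal factor $\bar V^{1/4}$ and needs no reward class. It has larger polynomial factors in $d$ and $H$, and it assumes that the tasks do not react to the learner.

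\paragraph{Weighted Regression and Elimination.}
Weights inversely proportional to the elliptical norm of the feature appear in \citet{he22} and \citet{zho22}, and related weights in \citet{zha23}. They are a sequential form of $\ell_1$ Lewis weights \citep{coh15,woo23}. We start from these weights; their dependence on the next state is new as far as we know. Our algorithm also borrows the use of levels to gain independence \citep{aue02}, geometric random assignment to levels \citep{lyk18}, action elimination \citep{eve06}, incrementally built policy covers \citep{aga20}, and pointwise minima of optimistic estimates \citep{aza17}.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$ and $\|x\|_B=\sqrt{x^\top Bx}$. The notation $\Ot(\cdot)$ hides constants and powers of $\log(dHK)$, and of $\log(1/\delta)$ when a confidence level is present. It never hides additive terms. All functions are measurable, and $K\ge2$.

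\subsection{Linear Markov Decision Processes}
We consider episodic MDPs with state space $\cS$, finite action set $\cA$, horizon $H$ and kernels $P_1,\dots,P_H$. We use the normalization of \citet{wag22a}.

\begin{defn}[Linear MDP]\label{def:mdp}
There are a known map $\phi:\cS\times\cA\to\R^d$ and unknown $\R^d$-valued signed measures $\mu_h$ with $P_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}$. They satisfy $\|\phi(s,a)\|_2\le1$ and $\||\mu_h|(\cS)\|_2\le\sqrt d$, where $|\mu_h|$ is the coordinatewise total variation.
\end{defn}

In particular, no feature is zero. We write $P_hg(s,a)=\int g\,dP_h(\cdot\mid s,a)$.

\subsection{Tasks and Regret}
Episode $k$ has a \emph{task}, consisting of an initial state $s_{1,k}$ and reward functions $r^k_h:\cS\times\cA\to[0,1]$. The learner is shown the task, chooses a policy $\pi_k$, and observes a trajectory. Let $V_h^{k,\pi}$ be the value of $\pi$ under $r^k$, and let $V_h^{k,\star},Q_h^{k,\star}$ be the optimal values. Define
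\[
W=\sum_{k=1}^KV_1^{k,\star}(s_{1,k}),\qquad
\cR_K=\sum_{k=1}^K\big(V_1^{k,\star}-V_1^{k,\pi_k}\big)(s_{1,k}).
\]
We always have $\cR_K\le W\le HK$. Unless stated otherwise, the task sequence is arbitrary but fixed before the interaction, and future tasks are not shown.

\section{Regret with Changing Tasks in Linear MDPs}

\paragraph{The Estimator.}
A dataset is a list of at most $K$ records $(\phi_t,f_t,y_t)$. Here $\phi_t$ is a feature, $y_t$ is the next state, and $f_t:\cS\to[0,1]$ is an \emph{envelope}, which marks the next states that mattered to the task at hand. Given a floor $\kappa\in(0,1]$, set $\Gamma_1=\Lambda_1(y)=I$ and, for every $y\in\cS$,
\begin{equation}\label{eq:weights}
\begin{gathered}
L_t=\|\phi_t\|_{\Gamma_t^{-1}},\qquad \ell_t(y)=\|\phi_t\|_{\Lambda_t(y)^{-1}},\qquad
\omega_t(y)=\frac{\kappa}{L_t}+\frac{f_t(y)}{\ell_t(y)},\\
\Gamma_{t+1}=\Gamma_t+\frac{\kappa}{L_t}\phi_t\phi_t^\top,\qquad
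\Lambda_{t+1}(y)=\Lambda_t(y)+\omega_t(y)\phi_t\phi_t^\top .
\end{gathered}
\end{equation}
For $\tau<t$, let $z_{t,\tau}(y)=\omega_\tau(y)\Lambda_t(y)^{-1}\phi_\tau$. The estimate of $\int g\,d\mu$ from the first $t-1$ records, and its width for targets $|g|\le f$, are
\begin{equation}\label{eq:est}
\wh_t[g]=\sum_{\tau<t}g(y_\tau)z_{t,\tau}(y_\tau),\qquad
b_t(x;f)=2\sqrt{\iota\sum_{\tau<t}f(y_\tau)^2\ip{x}{z_{t,\tau}(y_\tau)}^2}+4\iota\|x\|_{\Gamma_t^{-1}},
\end{equation}
where $\iota=d\log(30K)+\log(1/\delta_0)$ for a failure probability $\delta_0$. The matrices $\Lambda_t(y)$ need to be computed only at observed states.

\paragraph{Key Parameters.}
Let $J=\lceil\log_2K\rceil$, $\cK=\{2^{-j}:0\le j\le J\}$ and $q_j=2^j/(2^{J+1}-2)$. Then $\sum_{j=1}^Jq_j=1$ and $q_0\le1/K$. Let $m$ be the least positive integer with $m>2dH\log_2(1+mdK^2)$, so that $m=\Ot(dH)$. Set $\delta_0=1/(2K^2J(J+1)mH)$.

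\begin{algorithm}[ht]
\caption{\textbf{Ne}xt-State \textbf{W}eighting and \textbf{El}imination (\alg)}\label{alg:main}
\begin{algorithmic}[1]
\State $\cD_{j,i,h}\gets\emptyset$ for all $j\in[J]$, $i\in[m]$, $h\in[H]$
\For{$k=1,\dots,K$}
\State Receive $(s_{1,k},r^k)$. Set $Q_h^{0,m}\equiv G_h^{0,m}\equiv H$ and $\cA_h^1(\cdot)\equiv\cA$ for all $h$
\For{$j=1,\dots,J$}
\State $Q^{j,0}\gets Q^{j-1,m}$, \ $G^{j,0}\gets G^{j-1,m}$, \ $f_h^j\gets\max\{V_{h+1}^{j,0},U_{h+1}^{j,0}\}/H$ for all $h$
\For{$i=1,\dots,m$}
\For{$h=H,\dots,1$}
\State For $\kappa\in\cK$, form $\wh^\kappa_{j,i,h}$ and $b^\kappa_{j,i,h}=b(\cdot\,;f_h^j)$ from $\cD_{j,i,h}$ by \eqref{eq:est}
\State $Q_h^{j,i}\gets\min\big\{Q_h^{j,i-1},\ \min_{\kappa}\big[r_h^k+\ip{\phi}{\wh^\kappa_{j,i,h}[V_{h+1}^{j,i}]}+Hb^\kappa_{j,i,h}(\phi)\big]_+\big\}$
\State $G_h^{j,i}\gets\min\big\{G_h^{j,i-1},\ \min_{\kappa}\big[\ip{\phi}{\wh^\kappa_{j,i,h}[U_{h+1}^{j,i}]}+3Hb^\kappa_{j,i,h}(\phi)\big]_+\big\}$
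\State $\pi_h^{j,i}(s)\gets\arg\max_{a\in\cA_h^j(s)}G_h^{j,i}(s,a)$
\EndFor
\EndFor
\State $\cA_h^{j+1}(s)\gets\{a\in\cA_h^j(s):Q_h^{j,m}(s,a)\ge V_h^{j,m}(s)-U_h^{j,m}(s)\}$ for all $h$
\EndFor
\State Draw a \emph{label}: $j\sim(q_j)_{j=1}^J$, and $(i,i',h)$ uniform subject to $1\le i'<i\le m$, $h\in[H]$
\State Play $\pi^{j,i'}$ and append $(\phi(s_{h,k},a_{h,k}),f_h^j,s_{h+1,k})$ to $\cD_{j,i,h}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Description.}
For the current task, Algorithm~\ref{alg:main} computes an upper bound $Q$ on the optimal action values and a bound $G$ on its error. It uses the abbreviations
\[
V_h^{j,i}(s)=\max_{a\in\cA_h^j(s)}Q_h^{j,i}(s,a),\qquad
U_h^{j,i}(s)=\max_{a\in\cA_h^j(s)}G_h^{j,i}(s,a),\qquad V_{H+1}^{j,i}=U_{H+1}^{j,i}=0,
\]
and breaks ties by a fixed rule. At \emph{level} $j$ it considers only actions that passed the earlier levels. Each of the $m$ \emph{stages} of a level proposes the policy with the largest error bound. A stage receives its data from the policies of earlier stages, so no dataset influences its own collection.

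Each function computed in an episode is described by the reward and polynomially many vectors and matrices, and is evaluated only when needed. Given evaluation access to $\phi$ and to the rewards shown so far, the running time is polynomial in $d,H,K$ and $|\cA|$.

\subsection{Formal Regret Guarantees}

\begin{thm}[Main Regret Bound]\label{thm:upper}
For every linear MDP and every fixed task sequence, \alg{} satisfies
\[
\E[\cR_K]\le\Ot\big(d^4H^6\,(WK)^{1/4}\big).
\]
\end{thm}

\begin{thm}[Lower Bound]\label{thm:lower}
Let $M\ge1$ and $0<\bar W\le K$. For every learner there are a finite linear MDP with $d=6$, $H=2$, $|\cA|=2$, and a fixed task sequence with at most $M$ initial states and $W\le\bar W$, such that
\[
\E[\cR_K]\ge\frac1{1200}\min\big\{\bar W,\ \sqrt{M\bar W},\ (\bar WK)^{1/4}\big\}.
\]
The bound also holds for tasks drawn independently and uniformly from a known set of at most $\sqrt{K/\bar W}$ tasks.
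\end{thm}

Taking $\bar W=K^\alpha$ with $0<\alpha<1$ rules out any bound of the form $\mathrm{poly}(d,H,\log K)(\sqrt W+1)$. The reward class then has log-cardinality $O(\log K)$, so allowing a covering number in the bound does not help.

\subsection{A Common Initial State}

\begin{thm}[First-Order Regret without Monotonicity]\label{thm:common}
Suppose there are at most $K$ episodes, all with the same initial state. Let the $r_h^k$ be chosen, possibly adaptively, from a fixed class $\mathscr R$ whose log-covering number in sup norm at scale $1/K$ is at most $\dR$. There is a polynomial-time algorithm which, given $\dR$ and $\delta$, satisfies with probability at least $1-\delta$
\[
\cR_K\le\Ot\Big(\sqrt{d^2(d^2+\dR)H^3\,W}\Big).
\]
\end{thm}

This matches the leading term that \citet[Appendix~B]{wag22a} obtain for their efficient algorithm under non-increasing rewards. The algorithm and proof are in Appendix~\ref{app:common}.

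\paragraph{Proof of Theorem~\ref{thm:informal}.}
For a fixed task sequence we may take $\mathscr R=\{r_h^k\}_{h,k}$ and $\dR=\log(HK)$. Run a separate copy of the algorithm of Theorem~\ref{thm:common} for each initial state, with $\delta=K^{-2}$. Failures contribute at most $W/K\le\sqrt{HW}$ in expectation, so Cauchy--Schwarz gives $\E[\cR_K]\le\Ot(\sqrt{d^4H^3MW})$. The better of this algorithm and \alg, together with $\cR_K\le W$, gives the upper bound. Theorem~\ref{thm:lower} gives the lower bound, after padding with zero coordinates and steps without reward.\qed

\paragraph{Rewards versus Costs.}
Theorem~\ref{thm:common} has no small-loss counterpart. If the tasks specify costs, and the total optimal cost is at most $\bar W$, then regret $\Omega(\min\{\bar W,(\bar WK)^{1/4}\})$ is unavoidable even with one initial state. We prove this at the end of Appendix~\ref{app:lower}.

\section{Next-State Weighting in General Regression Settings}\label{sec:reg}

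The guarantees for the estimator \eqref{eq:est} do not involve an MDP. Throughout, $0<\|\phi_t\|_2\le1$, there are $n\le K$ records, and $D=4d\log(K+1)$. Proofs are in Appendix~\ref{app:tech}.

\begin{prop}[Confidence Bound]\label{prop:conf}
Let $(\phi_\tau,f_\tau)_{\tau<t}$ and functions $|g|\le f\le1$ be deterministic. Let the $y_\tau$ be independent with laws $\ip{\phi_\tau}{\mu(\cdot)}$, where $\||\mu|(\cS)\|_2\le\sqrt d$. With probability at least $1-\delta_0$,
\[
\Big|\Big\langle x,\ \wh_t[g]-\int g\,d\mu\Big\rangle\Big|\le b_t(x;f)\qquad\text{for all }x\in\R^d .
\]
\end{prop}

\begin{prop}[Sum of Widths]\label{prop:width}
For every list of records,
\[
\sum_{t=1}^nb_t(\phi_t;f_t)\le3D\sqrt{\iota\Big(\kappa n+\frac1\kappa\sum_{t=1}^nf_t(y_t)\Big)}+\frac{4\iota D}{\kappa}.
\]
\end{prop}

The width at time $t$ involves $f_t(y_\tau)$ for all $\tau<t$. These cross terms can be large, since an old trajectory may well hit a new goal. Proposition~\ref{prop:width} bounds the total using only the diagonal terms $f_t(y_t)$, which are the ones that small optimal values control. If they sum to $F$, the choice $\kappa\approx\sqrt{F/n}$ gives a leading term of order $(Fn)^{1/4}$.

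\section{Regret Bound Proof Sketch}

This section gives intuition. The complete arguments are in Appendices~\ref{app:regret} and~\ref{app:lower}.

\subsection{Failure of First-Order Regret}
Place $N$ points $x_i$ on a grid in a three-dimensional cube. Let start $i$ lead to goal $j$ with probability about $\bar V+\|x_i-x_j\|_2^2/N$. A matrix of squared distances has constant rank, so this is a linear MDP of constant dimension. Task $i$ asks the agent to go from start $i$ to goal $i$, and has value about $\bar V$.

The $K/N$ episodes of task $i$ estimate this value to within $\sqrt{\bar VN/K}$. The other episodes are more numerous, but they hit goal $i$ with probability about $1/N$, and so give accuracy $\sqrt{1/(NK)}$. Over $K$ episodes these errors amount to $\sqrt{NW}$ and $\sqrt{K/N}$. The smaller of the two is largest at $N=\sqrt{K/W}$, where both equal $(WK)^{1/4}$.

\subsection{From Estimation to Regret}
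Proposition~\ref{prop:width} controls the widths of stage $i$ along the policies that collected its data, namely those of the earlier stages. We need to control them along the policy that stage $i$ itself proposes. The next lemma, applied to each task separately, shows that this is possible for at least one stage.

\begin{lem}[Domination]\label{lem:dom}
For $i\in[m]$ and $h\in[H]$, let $\E_{i,h}$ denote expectation over a random vector $\phi$ with $0<\|\phi\|_2\le1$. If $m>2dH\log_2(1+m/\epsilon)$, there is an $i\in[m]$ such that, for all $h$ and all $B\succeq0$,
\[
\E_{i,h}\|\phi\|_B\le2\epsilon\sqrt{\operatorname{tr}B}+\frac12\sum_{i'<i}\E_{i',h}\|\phi\|_B .
\]
\end{lem}

The algorithm keeps the minimum over stages, so it need not identify this $i$. Let $Y_j$ be $q_j$ times the total error bound after level $j$. The envelopes at level $j$ are bounded by the optimal value plus the error of level $j-1$. This gives a recursion of the form $Y_j\lesssim((W+Y_{j-1})K)^{1/4}$, and the regret incurred at level $j$ is at most $4HY_{j-1}$.

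\section{Conclusion}
In linear MDPs, first-order regret survives arbitrary changes of the reward as long as the initial state is fixed. When start and goal change together, the dependence on the optimal value weakens from a square root to a fourth root, and this rate is attainable in polynomial time.

Three questions remain open. We have not optimized the factor $d^4H^6$. Theorem~\ref{thm:upper} relies on independence, and we do not know whether it extends to tasks chosen adaptively from a class of small covering number. Finally, our lower bound uses indicator rewards, so it does not settle the rate when every reward is linear in the features.

\appendix

\section{Technical Results}\label{app:tech}

Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, every random variable with $|X|\le1/2$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp(X-\E X-X^2)\le1 .
\end{equation}
We also use that a Euclidean ball of radius $R$ in $\R^d$ contains an $\epsilon$-net of size at most $(1+2R/\epsilon)^d$.

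\subsection{A Potential Lemma}

\begin{lem}\label{lem:pot}
For every $y\in\cS$ and $\tau<t$:
\begin{enumerate}
\item[(i)] $I\preceq\Gamma_t\preceq\Lambda_t(y)\preceq t^2I$, and hence $\ell_t(y)\le L_t\le1$;
\item[(ii)] $\|z_{t,\tau}(y)\|_{\Lambda_t(y)}\le\kappa+f_\tau(y)\le2$;
\item[(iii)] $\sum_{t\le n}\kappa L_t\le D$ and $\sum_{t\le n}f_t(y)\ell_t(y)\le D$.
\end{enumerate}
\end{lem}
\begin{proof}
We omit the argument $y$. The first two inequalities in (i) follow from \eqref{eq:weights}. They imply $\omega_t\ell_t\le\kappa+f_t\le2$. If $\Lambda_t\preceq t^2I$, then $\ell_t\ge\|\phi_t\|_2/t$, so $\omega_t\|\phi_t\|_2^2\le2t$ and $\Lambda_{t+1}\preceq(t+1)^2I$. This proves (i). For (ii),
\[
\|z_{t,\tau}\|_{\Lambda_t}=\omega_\tau\|\phi_\tau\|_{\Lambda_t^{-1}}\le\omega_\tau\ell_\tau\le\kappa+f_\tau.
\]
For (iii), we have $\det\Gamma_{t+1}/\det\Gamma_t=1+\kappa L_t$ and $\det\Lambda_{t+1}/\det\Lambda_t=1+\omega_t\ell_t^2\ge1+f_t\ell_t$. Now use $u\le2\log(1+u)$ on $[0,1]$, and bound both final determinants by $(n+1)^{2d}$.
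\end{proof}

\subsection{Next-State Weighted Estimation}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
The matrix $\Gamma_t$ and the functions $z_{t,\tau}(\cdot)$ are deterministic. Hence the vectors $Z_\tau=g(y_\tau)z_{t,\tau}(y_\tau)$ are independent, and $\|Z_\tau\|_{\Gamma_t}\le2$ by Lemma~\ref{lem:pot}. Their means satisfy
\[
\sum_{\tau<t}\E Z_\tau=\int g(y)\Lambda_t(y)^{-1}\Big(\sum_{\tau<t}\omega_\tau(y)\phi_\tau\phi_\tau^\top\Big)\mu(dy)
=\int g\,d\mu-\int g(y)\Lambda_t(y)^{-1}\mu(dy).
\]
Let $\mathcal B=\{v:\|v\|_{\Gamma_t^{-1}}\le1/4\}$. For $v\in\mathcal B$ we have $\|\Lambda_t(y)^{-1}v\|_2\le\|v\|_{\Lambda_t(y)^{-1}}\le1/4$. The inner product of $v$ with the last integral is therefore at most $\||\mu|(\cS)\|_1/4\le d/4$ in absolute value.

Define $\Psi(v)=\sum_{\tau<t}\big(\ip{v}{Z_\tau-\E Z_\tau}-\ip{v}{Z_\tau}^2\big)$. On $\mathcal B$ we have $|\ip v{Z_\tau}|\le1/2$, so $\E e^{\Psi(v)}\le1$ by \eqref{eq:mgf}. Also, $\Psi$ is $6K$-Lipschitz on $\mathcal B$ in the norm $\|\cdot\|_{\Gamma_t^{-1}}$. Markov's inequality and a union bound over a $1/(6K)$-net give, with probability at least $1-\delta_0$,
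\[
\sup_{v\in\mathcal B}\Psi(v)\le d\log(1+3K)+\log(1/\delta_0)+1.
\]
Adding the bias, we obtain
\[
\Big\langle v,\wh_t[g]-\int g\,d\mu\Big\rangle\le\sum_{\tau<t}\ip v{Z_\tau}^2+\iota\qquad\text{for all }v\in\mathcal B.
\]
Given $x\ne0$, put $\sigma^2=\sum_{\tau<t}\ip x{Z_\tau}^2$ and $c=\sigma/\sqrt\iota+4\|x\|_{\Gamma_t^{-1}}$, and take $v=\pm x/c$. The error in direction $x$ is at most $\sigma^2/c+\iota c\le2\sigma\sqrt\iota+4\iota\|x\|_{\Gamma_t^{-1}}$. Since $|g|\le f$, this is at most $b_t(x;f)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Let $\sigma_t^2=\sum_{\tau<t}f_t(y_\tau)^2\ip{\phi_t}{z_{t,\tau}(y_\tau)}^2$ and $c_\tau=\kappa+f_\tau(y_\tau)$. By Cauchy--Schwarz and Lemma~\ref{lem:pot}(i),(ii),
\[
\sigma_t^2\le\sum_{\tau<t}f_t(y_\tau)^2\ell_t(y_\tau)^2c_\tau^2\le L_t\sum_{\tau<t}f_t(y_\tau)\ell_t(y_\tau)c_\tau^2 .
\]
Divide by $L_t$, sum over $t$, and apply Lemma~\ref{lem:pot}(iii) at each point $y_\tau$. This gives $\sum_t\sigma_t^2/L_t\le D\sum_\tau c_\tau^2$. Since $\sum_tL_t\le D/\kappa$ and $c_\tau^2\le2\kappa^2+2f_\tau(y_\tau)$,
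\[
\sum_t\sigma_t\le\sqrt{\sum_tL_t}\sqrt{\sum_t\frac{\sigma_t^2}{L_t}}\le D\sqrt{2\kappa n+\frac2\kappa\sum_tf_t(y_t)} .
\]
The claim follows from $b_t(\phi_t;f_t)=2\sqrt\iota\,\sigma_t+4\iota L_t$.
\end{proof}

\subsection{Domination}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Fix $h$ and drop it from the notation. Let $\Sigma_1=\epsilon^2I$ and $\Sigma_{i+1}=\Sigma_i+\E_i[\phi\phi^\top/\|\phi\|_{\Sigma_i^{-1}}]$. By Cauchy--Schwarz, $\|v\|_{\Sigma_{i+1}}^2\le\|v\|_{\Sigma_i}^2+\|v\|_{\Sigma_i}\E_i|\ip v\phi|$. Completing the square and iterating,
\begin{equation}\label{eq:dom}
\|v\|_{\Sigma_i}\le\epsilon\|v\|_2+\frac12\sum_{i'<i}\E_{i'}|\ip v\phi| .
\end{equation}
In particular, $\Sigma_{m+1}\preceq(\epsilon+m)^2I$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, we have $\det\Sigma_{i+1}\ge(1+\E_i\|\phi\|_{\Sigma_i^{-1}})\det\Sigma_i$. So at most $2d\log_2(1+m/\epsilon)$ indices satisfy $\E_i\|\phi\|_{\Sigma_i^{-1}}>1$.

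By the assumption on $m$, some $i$ is not such an index for any $h$. For this $i$, $\E_i|\ip v\phi|\le\|v\|_{\Sigma_i}$ for all $v$. Combine this with \eqref{eq:dom} and average over $v\sim\mathcal N(0,B)$, using $\E_v|\ip v\phi|=\sqrt{2/\pi}\,\|\phi\|_B$ and $\E_v\|v\|_2\le\sqrt{\operatorname{tr}B}$.
\end{proof}

\section{Regret Analysis of \alg}\label{app:regret}

We suppress the episode index when it is fixed. Then $\E_\pi$ is the expectation over a trajectory of $\pi$ from that episode's initial state $s_1$, with all computed functions held fixed. In this appendix $\phi_h=\phi(s_h,a_h)$.

\subsection{The Estimates Are Correct}

Let $\cE$ be the event that in every episode, for all $j,i,h,\kappa$ and both $g\in\{V_{h+1}^{j,i},U_{h+1}^{j,i}\}$,
\[
\big|\ip{\phi(s,a)}{\wh_{j,i,h}^\kappa[g]}-P_hg(s,a)\big|\le Hb_{j,i,h}^\kappa(\phi(s,a))\qquad\text{for all }s,a.
\]

\begin{lem}\label{lem:good}
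$\Pr[\cE]\ge1-1/K$.
\end{lem}
\begin{proof}
Order the datasets by increasing $j$, then increasing $i$, then decreasing $h$. In any episode, the objects
\[
f_h^j,\qquad V_{h+1}^{j,i},\qquad U_{h+1}^{j,i},\qquad \pi^{j,i'}\ \ (i'<i)
\]
are determined by the task and by the current contents of the datasets that precede $\cD_{j,i,h}$.

Draw all labels in advance. Generate the trajectory of each episode from its policy and an independent random seed. By induction along the order, given the labels, each dataset is a function of the seeds of the episodes assigned to it or to a preceding dataset.

Fix $(j,i,h)$, and condition on the labels and on the seeds of all episodes assigned to preceding datasets. Because the tasks are fixed, the displayed objects are now deterministic in every episode. The episodes assigned to $\cD_{j,i,h}$ are thus independent runs of fixed policies. Condition further on their state--action pairs at step $h$. Their next states are then independent, with laws $\ip{\phi_\tau}{\mu_h(\cdot)}$.

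The updates ensure $0\le V_{h+1}^{j,i},U_{h+1}^{j,i}\le Hf_h^j$ on every outcome. So Proposition~\ref{prop:conf} applies to $g/H$. A union bound over the $2KJ(J+1)mH$ statements completes the proof.
\end{proof}

\subsection{Optimism and Elimination}

\begin{lem}\label{lem:inv}
On $\cE$, in every episode and for all $j\in[J]$, $0\le i\le m$ and $h\in[H]$:
\begin{enumerate}
\item[(a)] $\cA_h^j(s)$ contains every optimal action at $s$;
\item[(b)] $Q_h^\star\le Q_h^{j,i}\le Q_h^\star+G_h^{j,i}$, and hence $V_h^\star\le V_h^{j,i}\le V_h^\star+U_h^{j,i}$;
\item[(c)] $G_h^{j,i}\ge P_hU_{h+1}^{j,i}$;
\item[(d)] if $i\ge1$, then $G_h^{j,i}\le P_hU_{h+1}^{j,i}+4Hb_{j,i,h}^\kappa(\phi)$ for every $\kappa\in\cK$.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction in the order of computation. The claims are clear for $(j,i)=(1,0)$.

Let $i\ge1$. Write $b^\kappa=b^\kappa_{j,i,h}(\phi)$, and let $Q^\kappa,G^\kappa$ be the terms indexed by $\kappa$ in the two minima. On $\cE$ the positive parts have no effect, and
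\[
0\le Q^\kappa-r_h-P_hV_{h+1}^{j,i}\le2Hb^\kappa,\qquad
2Hb^\kappa\le G^\kappa-P_hU_{h+1}^{j,i}\le4Hb^\kappa .
\]
This gives (d). Together with (b) at step $h+1$, it also gives $Q_h^\star\le Q^\kappa\le Q_h^\star+G^\kappa$. The pair $(Q_h^{j,i-1},G_h^{j,i-1})$ satisfies the same inequalities, so the minima do too, which is (b). For (c), it remains to note that $G_h^{j,i-1}\ge P_hU_{h+1}^{j,i-1}\ge P_hU_{h+1}^{j,i}$.

Now pass from $(j,m)$ to $(j+1,0)$. An optimal action $a$ has $Q_h^{j,m}(s,a)\ge V_h^\star(s)\ge V_h^{j,m}(s)-U_h^{j,m}(s)$, so it is kept. Thus (a) and (b) persist. Shrinking the action sets can only lower $U$, so (c) persists as well.
\end{proof}

Let $u_j=U_1^{j,m}(s_1)$ for $j\ge1$, and $u_0=H$.

\begin{lem}\label{lem:safe}
On $\cE$, every policy $\pi$ that takes its actions in the sets $\cA_h^j$ satisfies
\[
V_1^\star(s_1)-V_1^\pi(s_1)\le2Hu_{j-1},\qquad H\,\E_\pi[f_h^j(s_{h+1})]\le V_1^\star(s_1)+u_{j-1}\quad\text{for all }h.
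\]
\end{lem}
\begin{proof}
Both claims are trivial for $j=1$. For $j\ge2$, let $Q,G,V,U$ carry the index $(j-1,m)$. The actions of $\pi$ lie in $\cA_h^{j-1}$, so Lemma~\ref{lem:inv}(c) gives $\E_\pi[U_h(s_h)]\le u_{j-1}$ for every $h$. For $a\in\cA_h^j(s)$,
\[
Q_h^\star(s,a)\ge Q_h(s,a)-U_h(s)\ge V_h(s)-2U_h(s)\ge V_h^\star(s)-2U_h(s).
\]
The first claim follows from $V_1^\star(s_1)-V_1^\pi(s_1)=\sum_h\E_\pi[V_h^\star(s_h)-Q_h^\star(s_h,a_h)]$. For the second, Lemma~\ref{lem:inv}(b) gives $Hf_h^j\le V_{h+1}^\star+U_{h+1}$, and $\E_\pi[V_{h+1}^\star(s_{h+1})]\le V_1^\star(s_1)$ because rewards are nonnegative.
\end{proof}

\begin{lem}\label{lem:unc}
On $\cE$, in every episode and for all $j\in[J]$ and $\kappa\in\cK$,
\[
u_j\le\frac{64H^2\iota}{K}+2H\sum_{h=1}^H\ \sum_{1\le i'<i\le m}\E_{\pi^{j,i'}}\big[b_{j,i,h}^\kappa(\phi_h)\big].
\]
\end{lem}
\begin{proof}
Unrolling Lemma~\ref{lem:inv}(d) along $\pi^{j,i}$ shows that, for every $i\in[m]$,
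\[
u_j\le U_1^{j,i}(s_1)\le4H\sum_h\E_{\pi^{j,i}}[b_{j,i,h}^\kappa(\phi_h)].
\]
Each width has the form $\|\cdot\|_{B_1}+\|\cdot\|_{B_2}$, where $\operatorname{tr}B_1\le16\iota K$ and $\operatorname{tr}B_2\le16\iota^2d$ by Lemma~\ref{lem:pot}. Apply Lemma~\ref{lem:dom} with $\epsilon=1/(dK^2)$ to the laws of $\phi_h$ under $\pi^{j,1},\dots,\pi^{j,m}$. For the resulting $i$ and every $h$,
\[
\E_{\pi^{j,i}}[b_{j,i,h}^\kappa(\phi_h)]\le\frac{16\iota}K+\frac12\sum_{i'<i}\E_{\pi^{j,i'}}[b_{j,i,h}^\kappa(\phi_h)].
\]
Substitute this above, and add the nonnegative terms for the other values of $i$.
\end{proof}

\subsection{Regret Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u_j^k$ be the value of $u_j$ in episode $k$. Define
\[
Y_j=q_j\,\E\sum_{k=1}^Ku_j^k,\qquad Y=\max_{0\le j\le J}Y_j,
\]
so that $Y_0\le H$ and $Y\le HK$. Let $F_j$ be the expected sum of $f_t(y_t)$ over all records of level $j$.

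\emph{Averaging over labels.}
The label of an episode is independent of the functions and policies computed in that episode. We average over the label and the trajectory first. We then apply Lemma~\ref{lem:safe} on $\cE$, and trivial bounds off $\cE$. Since $q_j=2q_{j-1}\le1$, Lemma~\ref{lem:good} gives
\begin{equation}\label{eq:RF}
\E[\cR_K]\le4HJY+H,\qquad F_j\le\frac{W+2Y}{H}+1 .
\end{equation}

Fix $\kappa\in\cK$. If an episode supplies the $t$-th record of $\cD_{j,i,h}$, then its value of $b_{j,i,h}^\kappa(\phi_h)$ is the term $b_t(\phi_t;f_t)$ for that dataset. Each label of level $j$ has probability at least $2q_j/(m^2H)$. Lemma~\ref{lem:unc} therefore gives
\[
Y_j\le65H^2\iota+m^2H^2\,\E\sum_{i,h}\ \sum_{t\in\cD_{j,i,h}}b_t(\phi_t;f_t).
\]
Apply Proposition~\ref{prop:width} to each of the $mH$ datasets, which together hold at most $K$ records. By Cauchy--Schwarz and Jensen's inequality, the expectation is at most
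\[
3D\sqrt{mH\iota(\kappa K+F_j/\kappa)}+4mH\iota D/\kappa.
\]
As $D,\iota=\Ot(d)$ and $m=\Ot(dH)$, there is a $C=\Ot(d^4H^5)$ with $C\ge dH$ such that
\begin{equation}\label{eq:rec}
Y_j\le C\Big(\sqrt{\kappa K+F_j/\kappa}+\frac{dH}\kappa\Big)\qquad\text{for all }j\in[J],\ \kappa\in\cK .
\end{equation}

\emph{Solving the recursion.}
If $W\le4CH(WK)^{1/4}$, the theorem follows from $\cR_K\le W$. So assume that
\begin{equation}\label{eq:large}
W^{3/4}>4CHK^{1/4}.
\end{equation}
Let $Z=\max\{W,Y\}/H$. Then $1\le Z\le K$, and $F_j\le4Z$ by \eqref{eq:RF}. Choose $\kappa\in\cK$ with $\kappa\le\sqrt{Z/K}\le2\kappa$. The square root in \eqref{eq:rec} is at most $3(ZK)^{1/4}$. By \eqref{eq:large}, $Z^{3/4}\ge2dHK^{1/4}$, so $dH/\kappa\le2dH\sqrt{K/Z}\le(ZK)^{1/4}$. Including the case $j=0$, we get
\[
Y\le4C\big(\max\{W,Y\}\,K\big)^{1/4}.
\]
If $Y>W$, this gives $W^{3/4}<Y^{3/4}\le4CK^{1/4}$, contradicting \eqref{eq:large}. Hence $Y\le4C(WK)^{1/4}$. Since \eqref{eq:large} implies $WK\ge1$, \eqref{eq:RF} yields $\E[\cR_K]\le17CHJ(WK)^{1/4}$.
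\end{proof}

\section{Regret Analysis for a Common Initial State}\label{app:common}

\paragraph{The Algorithm.}
Let $\lambda=c(d^2+\dR)\log^2(2dHK/\delta)$ for a large universal constant $c$. Partition the past episodes into sets $\cT_1,\dots,\cT_J$, initially empty. For each $(j,h)$, apply \eqref{eq:weights} with $\kappa=1$ and zero envelopes to the step-$h$ transitions $(\phi_\tau,y_\tau)$ of the episodes in $\cT_j$. Let $\Gamma_{j,h}$ be the current matrix, and define
\[
\wh_{j,h}[g]=\Gamma_{j,h}^{-1}\sum_{\tau\in\cT_j}\frac{g(y_\tau)\phi_\tau}{L_\tau},\qquad
\beta_{j,h}[g]=2\sqrt{\lambda\sum_{\tau\in\cT_j}g(y_\tau)^2}+2H\lambda .
\]
In episode $k$, set $Q_h^0\equiv H-h+1$. With $V_h^j=\max_aQ_h^j(\cdot,a)$ and $V_{H+1}^j=0$, compute for $j=1,\dots,J$ and $h=H,\dots,1$
\[
Q_h^j=\min\Big\{Q_h^{j-1},\ \Big[r_h^k+\ip{\phi}{\wh_{j,h}[V_{h+1}^j]}+\beta_{j,h}[V_{h+1}^j]\,\|\phi\|_{\Gamma_{j,h}^{-1}}\Big]_+\Big\}.
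\]
Let $j_k$ be the first $j\in[J]$ with $V_1^j(s_1)\ge H2^{-j}$, or $J$ if there is none. Play greedily with respect to $Q^{j_k}$, and add $k$ to $\cT_{j_k}$. Since $V^j$ is non-increasing in $j$, the number $v_k=V_1^{j_k}(s_1)$ satisfies
\begin{equation}\label{eq:bucket}
H2^{-j_k}-H/K\le v_k\le2H2^{-j_k}.
\end{equation}

\begin{lem}\label{lem:common}
With probability at least $1-\delta$, the following hold in every episode, for all $j,h$ and $V=V_{h+1}^j$:
\begin{align}
\Big\|\wh_{j,h}[V]-\int V\,d\mu_h\Big\|_{\Gamma_{j,h}}&\le\beta_{j,h}[V],\label{eq:c1}\\
\sum_{\tau\in\cT_j}V(y_\tau)&\le2\sum_{\tau\in\cT_j}\E_{\pi_\tau}[V(s_{h+1})]+H\lambda.\label{eq:c2}
\end{align}
Moreover, for the final sets $\cT_j$ and every step $h$,
\begin{equation}\label{eq:c3}
\sum_{\tau\in\cT_j}\E_{\pi_\tau}[L_\tau]\le2D+2\log(3JH/\delta).
\end{equation}
\end{lem}
\begin{proof}
Every possible $V/H$ belongs to the class $\mathscr G$ of functions
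\[
s\mapsto\frac1H\max_a\min\Big\{h',\ \min_{i\le j}\big[r(s,a)+\ip{\phi(s,a)}{w_i}+\|B_i\phi(s,a)\|_2\big]_+\Big\},
\]
where $h'\in\{0,\dots,H\}$, $j\le J$, $r\in\mathscr R$, $\|w_i\|_2\le HK$ and $\|B_i\|_{\rm op}\le4HK\lambda$. These functions are $1$-Lipschitz in each of $r,w_i,B_i$. So $\mathscr G$ has a $2/K$-net of $[0,1]$-valued functions with log-size $\dR+O(Jd^2\log(dHK\lambda))$. For large $c$, $\lambda$ exceeds any fixed multiple of this quantity.

Fix $j,h$ and write $\Gamma=\Gamma_{j,h}$. For a fixed $g:\cS\to[0,1]$ and $\|v\|_2\le1/2$, let
\[
X_\tau=g(y_\tau)\operatorname{clip}_{[-1/2,1/2]}\big(\ip v{\phi_\tau}/L_\tau\big).
\]
Let $\E_\tau$ condition on everything before $y_\tau$ is drawn, which includes whether $\tau\in\cT_j$. By \eqref{eq:mgf}, the exponential of $\sum_{\tau\in\cT_j}(X_\tau-\E_\tau X_\tau-X_\tau^2)$ is a supermartingale. By Lemma~\ref{lem:pot}(i), $\|\phi_\tau\|_2/L_\tau\le K$. Moving $v$ by $K^{-2}$ and $g$ by $2/K$ therefore changes this sum by at most $6$. A union bound shows that, with probability at least $1-\delta/3$, the sum is at most $\lambda-\sqrt d$ in all episodes and for all $j,h,v$ and $g\in\mathscr G$.

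If $\|v\|_\Gamma\le1/2$, the clipping has no effect. Indeed $\Gamma$ dominates the earlier matrices, so $|\ip v{\phi_\tau}|/L_\tau\le\|v\|_\Gamma$. With $w=\int g\,d\mu_h$, we then have
\[
\sum_\tau(X_\tau-\E_\tau X_\tau)=\ip{v}{\Gamma(\wh_{j,h}[g]-w)}+\ip vw,\qquad\|w\|_2\le\sqrt d .
\]
Hence $\ip v{\Gamma(\wh_{j,h}[g]-w)}\le\|v\|_\Gamma^2\sigma^2+\lambda$, where $\sigma^2=\sum_\tau g(y_\tau)^2$. Take $v$ in the direction of $\wh_{j,h}[g]-w$, with $\|v\|_\Gamma=1/(2+\sigma/\sqrt\lambda)$. This gives $\|\wh_{j,h}[g]-w\|_\Gamma\le2\sigma\sqrt\lambda+2\lambda$, which is \eqref{eq:c1} for $g=V/H$.

For $X\in[0,1]$, convexity gives $\E e^{X-2\E X}\le1$ and $\E e^{\E X/2-X}\le1$. Apply these conditionally on the start of each episode. The first, with $X=g(y_\tau)$ and the same net, gives \eqref{eq:c2}. The second, with $X=L_\tau$ and Lemma~\ref{lem:pot}(iii), gives \eqref{eq:c3}. Each fails with probability at most $\delta/3$.
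\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Work on the event of Lemma~\ref{lem:common}. For $j\ge1$, \eqref{eq:c1} gives
\begin{equation}\label{eq:bell}
0\le Q_h^j-r_h^k-P_hV_{h+1}^j\le2\beta_{j,h}[V_{h+1}^j]\,\|\phi\|_{\Gamma_{j,h}^{-1}} .
\end{equation}
The left inequality uses induction on $j$: it holds for $j=0$, and $Q_h^{j-1}\ge r_h^k+P_hV_{h+1}^{j-1}\ge r_h^k+P_hV_{h+1}^j$. It implies that $V^j\ge V^{k,\star}$, and that $\E_\pi[V_{h+1}^j(s_{h+1})]\le V_1^j(s_1)$ for every policy $\pi$ started at $s_1$.

Let $\widetilde\cR=\sum_k(v_k-V_1^{k,\pi_k}(s_1))$, so that $\cR_K\le\widetilde\cR$ and $\sum_kv_k\le W+\widetilde\cR$. Consider episode $k$ and $j=j_k$. All earlier episodes also started at $s_1$; this is where the assumption is used. So \eqref{eq:c2} and \eqref{eq:bucket} give
\[
\sum_{\tau\in\cT_j}V_{h+1}^j(y_\tau)\le2|\cT_j|v_k+H\lambda\le4\sum_{\tau\in\cT_j}\Big(v_\tau+\frac HK\Big)+H\lambda\le4(W+\widetilde\cR)+5H\lambda .
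\]
Thus $\beta_{j,h}[V_{h+1}^j]\le4\sqrt{\lambda H(W+\widetilde\cR)}+7H\lambda$. Unroll the right inequality of \eqref{eq:bell} along $\pi_k$, sum over $k$, and apply \eqref{eq:c3} to get
\[
\widetilde\cR\le\Ot(dH)\Big(\sqrt{\lambda H(W+\widetilde\cR)}+H\lambda\Big).
\]
Solving gives $\cR_K\le\sqrt{C'W}+C'$ for some $C'=\Ot(d^2H^3\lambda)$. Since also $\cR_K\le W$, we conclude that $\cR_K\le2\sqrt{C'W}$.
\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method. Set
\[
n=\Big\lfloor\min\big\{M,\sqrt{K/\bar W}\big\}^{1/3}\Big\rfloor,\qquad N=n^3,\qquad p=\frac{\bar W}{20K},\qquad\Delta=\frac15\min\big\{1,\sqrt{N/\bar W}\big\}.
\]
Then $p\le1/(20N^2)$ and $\frac18\min\{M,\sqrt{K/\bar W}\}\le N\le M$. Let $x_1,\dots,x_N$ enumerate the grid $\frac1{2n}[n]^3$.

\emph{The MDPs.}
The states are starts $\mathsf s_1,\dots,\mathsf s_N$, goals $\mathsf g_1,\dots,\mathsf g_N$ and a sink $\bot$. The actions are $0$ and $1$. Let
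\[
\phi(\mathsf s_i,1)=\tfrac12\big(1,\,1,\,x_i,\,\|x_i\|_2^2\big)\in\R^6,
\]
and give every other pair the feature $e_1/2$. For $\xi\in\{\pm1\}^N$, define
\[
\mu_1(\mathsf g_j)=\Big(0,\ 2p(1+\xi_j\Delta)+\frac{\|x_j\|_2^2}{5N},\ -\frac{2x_j}{5N},\ \frac1{5N}\Big),\qquad
\mu_1(\bot)=2e_1-\sum_j\mu_1(\mathsf g_j),
\]
and $\mu_2(\bot)=2e_1$, with no mass elsewhere. Then
\[
P_1(\mathsf g_j\mid\mathsf s_i,1)=p(1+\xi_j\Delta)+\frac{\|x_i-x_j\|_2^2}{10N}.
\]
These numbers are positive and sum over $j$ to at most $1/2$. The remaining mass, and every other transition, goes to $\bot$. All features have norm at most $1$. Each $\mu_1(\mathsf g_j)$ is orthogonal to $e_1$ and has norm at most $3/(5N)$, so $\||\mu_1|(\cS)\|_2^2\le4+(6/5)^2\le6$. Thus Definition~\ref{def:mdp} holds.

\emph{The tasks.}
Task $i$ starts at $\mathsf s_i$. It pays $p$ for action $0$ at step $1$, pays $1$ for being at $\mathsf g_i$ at step $2$, and pays nothing else. The two initial actions have values $p$ and $p(1+\xi_i\Delta)$. So the wrong one loses $p\Delta$, and every task sequence has $W\le2Kp\le\bar W$. Draw $\xi$ uniformly, and draw the $K$ tasks independently and uniformly.

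\emph{Information.}
Let $\xi^{(j)}$ be $\xi$ with coordinate $j$ flipped. The flip changes only the transitions from the pairs $(\mathsf s_i,1)$, where it moves mass $2p\Delta$ between $\mathsf g_j$ and $\bot$. Let $\rho_{ij}$ be the smaller of the two values of $P_1(\mathsf g_j\mid\mathsf s_i,1)$. Bounding KL by $\chi^2$, the divergence of one such transition is at most $4p^2\Delta^2(1/\rho_{ij}+2)$.

At most $26t^2$ grid points lie at sup-distance $t/(2n)$ from $x_i$. Hence $\sum_{j\ne i}\|x_i-x_j\|_2^{-2}\le\sum_{t=1}^n26t^2(2n/t)^2=104N$, and for every $i$,
\[
\sum_{j=1}^N\Big(\frac1{\rho_{ij}}+2\Big)\le\frac2p+1040N^2+2N\le\frac{55}p .
\]
Let $\mathbb P_\xi$ be the law of the history before a given episode. By the chain rule, for every $\xi$,
\[
\sum_{j=1}^N\mathrm{KL}\big(\mathbb P_\xi\,\|\,\mathbb P_{\xi^{(j)}}\big)\le220Kp\Delta^2=11\bar W\Delta^2\le\frac N2 .
\]
By Pinsker's and Jensen's inequalities, the average over $j$ of $\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^{(j)}})$ is at most $1/2$.

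\emph{Regret.}
The current task $i$ is independent of $\xi$ and of the history. Given $i$, the probabilities of a wrong action under $\xi$ and under $\xi^{(i)}$ sum to at least $1-\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^{(i)}})$. Averaged over $\xi$ and $i$, the learner therefore errs with probability at least $1/4$ in each episode. Its average regret is at least
\[
\frac{Kp\Delta}4=\frac1{400}\min\big\{\bar W,\sqrt{N\bar W}\big\}\ge\frac1{1200}\min\big\{\bar W,\sqrt{M\bar W},(\bar WK)^{1/4}\big\}.
\]
Some $\xi$ attains this bound under random tasks, and for that $\xi$ so does some fixed task sequence.
\end{proof}

\paragraph{Costs with One Initial State.}
Take $M=\infty$ in the choice of $n$. Merge the starts into one state with $2N$ actions $(i,a)$, which keep the features $\phi(\mathsf s_i,a)$. At step $1$, task $i$ charges $p$ for $(i,0)$, nothing for $(i,1)$, and $1$ for every other action. At step $2$ it charges $1$ at $\mathsf g_i$. The optimal cost is at most $p$. The optimal action is $(i,0)$ if $\xi_i=1$ and $(i,1)$ otherwise, and every other action loses at least $p\Delta$. The information bound above holds whichever actions are played. The same argument therefore gives expected regret at least $\min\{\bar W,(\bar WK)^{1/4}\}/1200$.

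\end{document}
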